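# Causal survival embeddings under covariate-dependent censoring: the time kernel determines the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal survival embeddings represent counterfactual lifetime distributions in a reproducing kernel Hilbert space. Their existing theory uses censoring weights that do not depend on the covariates. We determine what can be estimated when censoring may depend on the covariates and the conditional mean embedding is well specified. The answer is governed by the spectral density $\lambda$ of the kernel on the time axis, assumed nonincreasing on $(0,\infty)$. Dimension-free uniform consistency is possible if and only if $\int_0^\infty\sqrt\lambda=\infty$. Under a mild tail condition, the minimax risk is $(\int_0^{n}\sqrt\lambda)^{-1}$, up to replacing $n$ by $n^{1\pm\epsilon}$. The Gaussian kernel therefore permits no uniformly consistent estimator, the Laplace kernel gives exactly $1/\log n$, and rougher kernels give polynomial rates. The upper bounds come from a recursive estimator that fits neither a censoring model nor a propensity score. It is root-$n$ consistent up to logarithms when the conditional distribution function has finite 2-variation in time.

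## 1 Introduction

The survival curves of two treatment arms can differ because of the treatment or because the arms contain different patients. Separating these explanations requires a counterfactual distribution: the lifetime law obtained by combining the responses of the control arm with the covariates of the treated arm (Chernozhukov et al., 2013).

García-Meixide and Matabuena (2023), building on Muandet et al. (2021), estimate the kernel mean embedding of this law from right-censored data. Their guarantees do not involve the dimension of the covariates, which may be curves or images, and they need no differentiable densities. They handle censoring by marginal Kaplan–Meier weights, under the conditions of Stute (1993). Their discussion names these conditions as a practical limitation and suggests local fitting or doubly robust corrections.

We ask whether any method keeps a dimension-free guarantee when lifetime and censoring time are independent only given the covariates. We assume that the conditional mean embedding belongs to the space in which those authors fit it. The answer depends on the kernel placed on the time axis.

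### 1.1 Our results and contributions

Let $\lambda$ be the spectral density of the time kernel, and put $\Phi(r)=\int_0^r\sqrt{\lambda(\omega)}\,d\omega$.

* **A criterion for consistency.** The dimension-free minimax risk $\mathcal R_n$ tends to zero if and only if $\Phi(\infty)=\infty$. When this fails, a well-specified censoring embedding and a known propensity score do not restore consistency.

* **The rate.** If $\log\lambda(\omega)/\log\omega$ has a limit, then for every $\epsilon\in(0,1)$,
$$\frac1{\Phi(n^{1+\epsilon})}\lesssim\mathcal R_n\lesssim\frac1{\Phi(n^{1-\epsilon})}.$$

* **An estimator without inverse weights.** We solve the Volterra equation for the conditional distribution function by averaged stochastic approximation. The key step is a dyadic change of test functions that makes this nonsymmetric equation coercive for every censoring law satisfying positivity.

* **A condition for nearly parametric rates.** If the conditional distribution function has finite $\alpha$-variation as a path in the covariate RKHS, the minimax exponent is $1/\max(\alpha,2)$.

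For the kernels $\exp(-|s-t|^a)$, the minimax risks are as follows.

| Time kernel | Independent censoring | Covariate-dependent censoring |
|---|---|---|
| $0<a<1$ | $n^{-1/2}$ | $n^{-(1-a)/2+o(1)}$ |
| $a=1$ (Laplace) | $n^{-1/2}$ | $1/\log n$ |
| $1<a\le2$ (Gaussian at $a=2$) | $n^{-1/2}$ | bounded away from zero |

### 1.2 Other related work

Ordinary mean embeddings are estimable at rate $n^{-1/2}$ whatever the smoothness of the kernel (Tolstikhin et al., 2017). Kernel balancing attains that rate under covariate shift (Hirshberg et al., 2019). Zenati et al. (2025) and Anancharoenkij and Ponnoprat (2026) develop doubly robust counterfactual embeddings without censoring.

Under covariate-dependent censoring, Zeng (2004) reduces dimension through working models, and Westling et al. (2024) assume convergence rates for nuisance estimators. Ying (2023) explains why such conditions are delicate in continuous time. The closest kernel result is that of Pham et al. (2023). They prove efficiency on a fixed finite time grid, given a hazard estimator converging faster than $n^{-1/4}$. We work in continuous time and assume no preliminary estimator. Robins and Ritov (1997) showed that adjustment without structural assumptions can be impossible. Our lower bound holds under a structural assumption that gives the parametric rate when censoring is independent.

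Several of our tools are borrowed. The Volterra equation is classical (Gill and Johansen, 1990). Averaged recursions follow Polyak and Juditsky (1992) and Bach and Moulines (2013). Modifying test functions to gain coercivity is familiar for parabolic equations (Kaplan, 1966), and our dyadic bounds are in the spirit of Young (1936). The lower bound combines moment matching (Lepski et al., 1999), in a Prouhet–Tarry–Escott form, with the binary-tree representation of partial sums (Dwork et al., 2010). The logarithm for the Laplace kernel is related to that of triangular truncation (Kwapień and Pełczyński, 1970).

### 1.3 Organisation of the paper

Sections 2 and 3 define the data and the target. Section 4 constructs the estimator, and Section 5 proves the risk bounds. Section 6 discusses their scope. Auxiliary proofs are in the Appendix.

## 2 Preliminaries

We scale follow-up to $[0,1]$. A control subject has covariates $X\sim P_0$ in a measurable space $\mathcal X$, a lifetime $T\in[0,1]$ restricted to the end of follow-up, and a censoring time $C\ge0$. Throughout, $T$ and $C$ are independent given $X$.

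We observe $n$ independent copies of
$$(X,T^*,\Delta),\qquad T^*=\min(T,C),\qquad\Delta=1\{T\le C\}.$$
We also observe an independent i.i.d. sample $X^1_1,\dots,X^1_n$ from the treated covariate law $P_1$.

For functions of $x$, $\|\cdot\|_\infty$ is the $P_0$-essential supremum. Constants in $\lesssim$ may depend on the time kernel and on fixed model parameters and exponents. They do not depend on $n$, the grid size, or the law within the model.

## 3 Population elements

### 3.1 Counterfactual survival functions

The counterfactual distribution function is
$$F_{\langle0|1\rangle}(t)=\int P(T\le t\mid X=x)\,dP_1(x).$$
Under unconfoundedness, $1-F_{\langle0|1\rangle}$ is the survival curve that the treated population would have had under control.

### 3.2 Kernel embeddings

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal G$. The time kernel is
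$$l(s,t)=\int_{\mathbb R}e^{i\omega(s-t)}\lambda(\omega)\,d\omega,$$
where $\lambda$ is an even probability density, nonincreasing on $(0,\infty)$. This covers all normalized Gaussian scale mixtures that vanish at infinity, including the Matérn and powered exponential kernels. The RKHS $\mathcal H$ of $l$ consists of the real functions
$$f(t)=\int e^{i\omega t}\tilde f(\omega)\,d\omega\quad\text{with}\quad\|f\|_{\mathcal H}^2=\int|\tilde f|^2/\lambda<\infty.$$
Note that $\Phi(2r)\le2\Phi(r)$ and $\Phi(r)^2\le r$.

The conditional and counterfactual embeddings are
$$\mu_{T|X=x}=\mathbb E[l(\cdot,T)\mid X=x],\qquad\mu_{\langle0|1\rangle}=\int\mu_{T|X=x}\,dP_1(x).$$
Let $\mathcal F$ be the $\mathcal H$-valued RKHS with kernel $k(x,x')\,\mathrm{Id}$. It is the space over which García-Meixide and Matabuena minimize their empirical risk.

## 4 Empirical estimates of causal survival embeddings

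**Rounding.** Let $N=2^{L-1}\ge2$ and $t_j=(j-1)/N$. Give each control subject an independent uniform variable $U\in[0,1)$, and set $[t]=1+\lfloor Nt+U\rfloor$. Then $P([t]=j)=\tau_j(t)$, where $\tau_j(t)=(1-N|t-t_j|)_+$. Define
$$K=[T^*],\qquad\bar K=\min(K,N),\qquad Y_j=1\{K\ge j\},\qquad D_j=\Delta1\{K=j\},$$
$$p_j(x)=\mathbb E[\tau_j(T)\mid X=x],\qquad S_j=1-p_1-\dots-p_j,\qquad\nu_j=\int p_j\,dP_1.$$
The following approximate moment equation is linear in the unknown distribution.

**Lemma 1.** For $1\le j\le N$, let $\Omega_j=\{T>t_{j-1},\ t_{j-1}<C<t_{j+1}\}$. Then $|K-j|\le1$ on $\Omega_j$, and
$$\big|\mathbb E[D_jS_{j-1}(X)-Y_jp_j(X)\mid X]\big|\le p_j(X)\,P(\Omega_j\mid X).$$

*Proof.* See Appendix.

**Dyadic paths.** Repeated halving divides $\{1,\dots,N\}$ into dyadic blocks $I=\{I_-+1,\dots,I_+\}$, arranged in $L$ levels. For a path $u=(u_1,\dots,u_N)$ in a Hilbert space, with $u_0=0$, write
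$$\nabla u_j=u_j-u_{j-1},\qquad u(I)=u_{I_+}-u_{I_-},\qquad\|u\|^2=\sum_I|u(I)|^2.$$
An initial segment of a block is a disjoint union of at most $L$ blocks. Stopping a path cuts at most one block per level. Hence
$$|u_j-u_{I_-}|\le\sqrt L\,\|u\|\quad(j\in I),\qquad\|u_{\cdot\wedge j}\|^2\le(1+L^2)\|u\|^2.\tag{1}$$
Our change of test functions is
$$(Ju)_j=u_j+\delta\sum_{I\ni j}(u_j-u_{I_-}),\qquad\delta=\frac1{20L^3}.$$

**The recursion.** To estimate $\sum_{j\le N}h_j\nu_j$ for $h\in[-1,1]^N$, put $v_j=(1,h_j/2)$. For a path in $\mathbb R^2$, define the residuals
$$r_j(u)=D_j\big(1-u^{(1)}_{j-1}\big)v_j-Y_j\nabla u_j.$$
By Lemma 1, they are nearly centered at the path $u_j=\sum_{j'\le j}v_{j'}p_{j'}(X)$.

Let $\mathcal U$ be the Hilbert space of paths in $\mathcal G^2$ with the dyadic norm. Evaluation at $x$ satisfies $\|u(x)\|\le\|u\|$. Using the residuals of subject $i$, define $\Psi_i(u)\in\mathcal U$ by
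$$\langle w,\Psi_i(u)\rangle=\sum_{j\le N}\big\langle(Jw)_j(X_i),\,r_j(u(X_i))\big\rangle,\qquad w\in\mathcal U.$$
Thus $\Psi_i(u)$ is a numerical path multiplied by $k(\cdot,X_i)$.

Let $\eta$ be the positivity constant of Section 5.2, and let $\gamma=10^{-5}\eta L^{-5}$. Set
$$\theta^0=0,\qquad\theta^i=\theta^{i-1}+\gamma\Psi_i(\theta^{i-1}),$$
$$\chi(u)=\frac2n\sum_{i=1}^nu_N^{(2)}(X^1_i),\qquad\hat\psi(h)=\frac1n\sum_{i=0}^{n-1}\chi(\theta^i).$$
The first coordinate of $\theta^i$ does not involve $h$, and the second is linear in $h$. Therefore $\hat\psi(h)=\sum_{j\le N}h_j\hat\nu_j$ for some weights $\hat\nu_j$. With $\hat\nu_{N+1}=1-\sum_{j\le N}\hat\nu_j$, our estimators are
$$\hat\mu=\sum_{j=1}^{N+1}\hat\nu_j\,l(\cdot,t_j),\qquad\hat F(t)=\sum_{j:\,t_j\le t}\hat\nu_j.$$
Averaging over the variables $U$ removes the randomization without increasing the risk.

## 5 Asymptotics of causal survival embeddings

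### 5.1 Population and empirical operators

The linear part of the residuals gives the random bilinear form
$$\mathcal B(u,w)=\sum_{j\le N}\big\langle w_j,\ Y_j\nabla u_j+D_ju^{(1)}_{j-1}v_j\big\rangle.$$
Thus $\Psi_i(u)=\Psi_i(0)-A_iu$, where $\langle w,A_iu\rangle=\mathcal B_i(u(X_i),Jw(X_i))$. For paths in $\mathbb R^2$, put
$$\mathcal E(u)=|u_{\bar K}|^2+\sum_{j\le\bar K}|\nabla u_j|^2,$$
$$\mathcal N(u)^2=|u_{\bar K}|^2+|u_N|^2+\sum_{j\le N}|\nabla u_j|^2+\delta\|u\|^2.$$

**Lemma 2.** For every observation and all paths $u,w$ in $\mathbb R^2$:

1. $\mathcal B(u,Ju)\ge\frac1{16}\mathcal E(u)+\frac\delta2Y_{N+1}\|u\|^2$.
2. $|\mathcal B(u,Jw)|\le6L\|u\|\|w\|$.
3. $|(Jw)_j|\le6L^2\mathcal N(w)$ for all $j$, and $|(Jw)_j|\le2\mathcal N(w)$ if $|j-K|\le1$.

*Proof.* See Appendix.

### 5.2 Assumptions

Fix $\eta\in(0,1)$, $\Gamma\ge1$, $M>0$ and $R\ge2$.

* **(i) Positivity.** $P(T^*=1\mid X)\ge\eta$ almost surely.
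* **(ii) Overlap.** $g=dP_1/dP_0$ exists and $\|g\|_{L^2(P_0)}\le\Gamma$.
* **(iii) Time scale.** On $[0,1)$, the marginal laws of $T$ and $C$ have densities bounded by $M$.
* **(iv) Well-specified embedding.** The map $x\mapsto\mu_{T|X=x}$ agrees $P_0$-almost everywhere with an element of $\mathcal F$ of norm at most $R$.

Equivalently to (iv), there is an operator $\mathcal M:\mathcal H\to\mathcal G$ with $\|\mathcal M\|_{\mathrm{HS}}\le R$ and $(\mathcal Mf)(X)=\mathbb E[f(T)\mid X]$. The conditional laws need not have densities. Neither $g$ nor the censoring law is assumed smooth in $x$.

### 5.3 Consistency and convergence rate

Let
$$\mathcal R_n=\inf_{\tilde\mu}\sup\mathbb E\|\tilde\mu-\mu_{\langle0|1\rangle}\|_{\mathcal H},$$
where the supremum is over laws satisfying (i)–(iv). By the *functional Gaussian design* we mean $\mathcal X=\ell^2$ with $k(x,x')=\exp(-\|x-x'\|^2/2)$.

**Theorem 1.** Let $\epsilon\in(0,1)$.

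(a) For every $(\mathcal X,k)$, if $\Phi(\infty)=\infty$, then $\mathcal R_n\to0$.

(b) For every $(\mathcal X,k)$, if $\log\lambda(\omega)/\log\omega$ has a limit as $\omega\to\infty$, possibly $-\infty$, then $\mathcal R_n\lesssim1/\Phi(n^{1-\epsilon})$.

(c) In the functional Gaussian design, $\mathcal R_n\gtrsim1/\Phi(n^{1+\epsilon})$ for all large $n$.

The upper bounds are uniform in $(\mathcal X,k)$. All three statements also hold for estimating $F_{\langle0|1\rangle}(t)$ in absolute error, at any fixed $t\in(0,1)$.

*Proof.* Steps 1 and 2 use only (i)–(iii). Fix $q_1,\dots,q_N\in\mathcal G$ and put
$$\zeta=\Big\|\sum_{j\le N}|q_j-p_j|\Big\|_\infty,\qquad V^2=\sum_I\Big\|\sum_{j\in I}q_j\Big\|_{\mathcal G}^2,\qquad\beta^2=\frac1N\sum_{j\le N}\|p_j\|_\infty^2.$$
Assume $\zeta\le1$.

**Step 1: one linear functional.** Define $\vartheta\in\mathcal U$ by $\vartheta_j=\sum_{j'\le j}v_{j'}q_{j'}$. We claim that
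$$\mathbb E\Big(\hat\psi(h)-\sum_{j\le N}h_j\nu_j\Big)^2\lesssim\frac{L^5}n\big(1+\|\vartheta\|^2\big)+L^4\zeta^2+\beta^2.\tag{2}$$

For fixed $w\in\mathcal U$, let $\|w\|_*^2=\mathbb E\,\mathcal N(w(X))^2$. We have $\mathbb E[Y_{N+1}\mid X]\ge\eta$ and
$$2\mathcal E(u)\ge|u_{\bar K}|^2+Y_{N+1}\Big(|u_N|^2+\sum_{j\le N}|\nabla u_j|^2\Big).$$
Parts 1 and 2 of Lemma 2 therefore give
$$\mathbb E\langle w,A_iw\rangle\ge\frac\eta{32}\|w\|_*^2,\qquad\mathbb E\|A_i^*w\|^2\le720L^5\|w\|_*^2.\tag{3}$$

Put $e_i=\Psi_i(\vartheta)$. The residuals $r_j(\vartheta(X))$ equal $v_j(D_jS_{j-1}-Y_jp_j)$ up to errors whose norms sum to at most $3\zeta$. Also $\sum_j|D_jS_{j-1}-Y_jp_j|\le2$. By part 3 of Lemma 2,
$$\mathbb E\langle w,e_i\rangle^2\lesssim L^4\|w\|_*^2.\tag{4}$$
By (iii), $P(\Omega_j)\le2M/N$. At most three of the $\Omega_j$ occur together. Lemmas 1 and 2 and the Cauchy–Schwarz inequality yield
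$$|\mathbb E\langle w,e_i\rangle|\lesssim\sum_j\mathbb E\big[\mathcal N(w(X))\,p_j(X)1_{\Omega_j}\big]+L^2\zeta\|w\|_*\lesssim(\beta+L^2\zeta)\|w\|_*.\tag{5}$$

Identify $\chi$ with its representer in $\mathcal U$, which has norm at most 2. Define the backward recursion
$$w^n=0,\qquad w^{i-1}=w^i-\gamma A_i^*w^i+\chi/n.$$
Then $w^i$ depends only on the treated sample and on controls $i+1,\dots,n$. The errors $u^i=\theta^i-\vartheta$ satisfy $u^i=u^{i-1}-\gamma A_iu^{i-1}+\gamma e_i$. Hence
$$\langle w^{i-1},u^{i-1}\rangle=\langle w^i,u^i\rangle-\gamma\langle w^i,e_i\rangle+\chi(u^{i-1})/n.$$
Summing over $i$ gives
$$\hat\psi(h)-\chi(\vartheta)=-\langle w^0,\vartheta\rangle+\gamma\sum_{i=1}^n\langle w^i,e_i\rangle.\tag{6}$$

Let $d_n$ be the $\mathcal G$-distance between the empirical and true embeddings of $P_1$. Then $\mathbb Ed_n^2\le1/n$, and (ii) gives
$$|\chi(w)|\le2\Gamma\|w\|_*+2d_n\|w\|.$$
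Write $\mathbb E_i$ for integration over control $i$ alone. Expanding the square, and using (3) and the value of $\gamma$,
$$\begin{aligned}\mathbb E_i\|w^{i-1}\|^2&\le\|w^i\|^2-\frac{\gamma\eta}{32}\|w^i\|_*^2+\frac2n\chi(w^i)+\frac8{n^2}\\&\le\Big(1+\frac1n\Big)\|w^i\|^2-\frac{\gamma\eta}{64}\|w^i\|_*^2+\frac{256\Gamma^2}{\gamma\eta n^2}+\frac{4d_n^2}n+\frac8{n^2}.\end{aligned}$$
Taking expectations and iterating from $w^n=0$, we obtain
$$\mathbb E\|w^0\|^2+\gamma\sum_i\mathbb E\|w^i\|_*^2\lesssim\frac1{\gamma n}.\tag{7}$$

The first term of (6) thus has mean square $\lesssim L^5\|\vartheta\|^2/n$. The variables $\gamma\langle w^i,e_i-\mathbb Ee_i\rangle$ are reverse martingale differences. By (4) and (7), their sum has mean square $\lesssim L^4/n$. By (5) and (7),
$$\mathbb E\Big(\gamma\sum_i\langle w^i,\mathbb Ee_i\rangle\Big)^2\lesssim(\beta+L^2\zeta)^2\,n\gamma^2\sum_i\mathbb E\|w^i\|_*^2\lesssim(\beta+L^2\zeta)^2.$$
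Finally, $\chi(\vartheta)$ is within $\zeta$ of an average of $n$ independent variables in $[-1,1]$ with mean $\sum_jh_j\nu_j$. This proves (2).

**Step 2: the embedding and the survival curve.**

**Lemma 3.** For $f\in\mathcal H$, $b>0$ and $|y|\le b$,
$$\sum_{j\in\mathbb Z}\big(f(jb+y)-f(jb)\big)^2\le17\|f\|_{\mathcal H}^2.$$
For real $z_1,\dots,z_N$,
$$\sum_I\Big\|\sum_{j\in I}z_jl(\cdot,t_j)\Big\|_{\mathcal H}^2\le18L^2\sum_I\Big(\sum_{j\in I}z_j\Big)^2.$$

*Proof.* See Appendix.

We use the identity
$$\Big\|\sum_jz_jl(\cdot,t_j)\Big\|_{\mathcal H}^2=\int\Big|\sum_jz_je^{i\omega t_j}\Big|^2\lambda(\omega)\,d\omega.$$
Apply (2) with $h_j=\cos\omega t_j$ and with $h_j=\sin\omega t_j$, add, and integrate against $\lambda$. The second part of Lemma 3, applied to each coordinate of $(q_j)$ in an orthonormal basis of $\mathcal G$, bounds the resulting integral of $\|\vartheta\|^2$ by a multiple of $L^2V^2$. The error in $\hat\nu_{N+1}$ is covered by $h\equiv1$. For $h_j=1\{t_j\le t\}$, (1) gives $\|\vartheta\|^2\lesssim L^2V^2$ directly.

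It remains to bound the effect of rounding, which leaves $T=1$ fixed. For $\|f\|_{\mathcal H}\le1$,
$$\big(\mathbb E\big[g(X)\{f(t_{[T]})-f(T)\}\big]\big)^2\le\Gamma^2M\int_{-1/N}^{1/N}\sum_j\big(f(t_j+y)-f(t_j)\big)^2dy\lesssim\frac1N.$$
The same bound holds for $f=1_{[0,t]}$, whose value changes only if $T<1$ and $|T-t|\le1/N$. Altogether,
$$\mathbb E\|\hat\mu-\mu_{\langle0|1\rangle}\|_{\mathcal H}^2+\sup_{t<1}\mathbb E\big(\hat F(t)-F_{\langle0|1\rangle}(t)\big)^2\lesssim\frac{L^7(1+V^2)}n+L^4\zeta^2+\beta^2+\frac1N.\tag{8}$$

**Step 3: proof of (a) and (b).** The term $\beta$ measures how much conditional probability can lie in one time cell. Assumption (iv) limits this through $\Phi$.

**Lemma 4.** Under (iv), $\beta^2\le8\pi R^2/\Phi(N)^2$.

**Lemma 5.** Suppose (iv) holds and $1/\lambda(\omega)\lesssim1+|\omega|^{1+a'}$ for some $a'\in(0,2)$. Then $\tau_j\in\mathcal H$, and $q_j=\mathcal M\tau_j$ gives $\zeta=0$ and $V^2\lesssim LN^{a'}$.

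*Proofs.* See Appendix.

Suppose $\Phi(\infty)=\infty$, so that $\lambda$ is everywhere positive. The Fourier transform of $\tau_j$ is bounded and integrable. Truncating it gives $f_j\in\mathcal H$ with $\sup|f_j-\tau_j|\le N^{-2}$. Take $q_j=\mathcal Mf_j$. Then $\zeta\le1/N$, and $V$ is bounded in terms of $N$, $R$ and $\lambda$. If $N\to\infty$ slowly enough, (8) and Lemma 4 prove (a).

Part (b) is trivial if $\Phi(\infty)<\infty$, since $\mathcal R_n\le1$. Otherwise $\lambda(\omega)=\omega^{-1-a+o(1)}$ for some $a\in[0,1]$, and $\Phi(N)^2\le N^{1-a+o(1)}$. Take $N\asymp n^{1-\epsilon}$ and $a'=a+\epsilon$. By Lemmas 4 and 5, the right side of (8) is at most a multiple of
$$\frac{L^8N^{a+\epsilon}}n+\frac1{\Phi(N)^2}\le\frac{1+n^{-\epsilon^2+o(1)}}{\Phi(N)^2}.$$
This proves (b).

**Step 4: proof of (c).** Let $B_j=[t_j,t_{j+1})$. We use the following interpolation result.

**Lemma 6.** In the functional Gaussian design there are distinct points $x_1,\dots,x_N$, depending only on $N$ and $\lambda$, with the following property. Suppose that each of the laws $\sigma_1,\dots,\sigma_N$ puts the same mass $\varpi$ on its own cell $B_j$, with density at most $\varsigma N$, and puts its remaining mass at 1. Then some element of $\mathcal F$, of squared norm at most
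$$\mathrm e\,\big(1+c\,\varsigma^2\Phi(N)^2\big),$$
maps each $x_j$ to the embedding of $\sigma_j$. The constant $c$ depends only on $\lambda$.

*Proof.* See Appendix.

Fix an integer $m\ge2$ with $m/(m-1)\le1+\epsilon$. Let $N$ be the power of two in $[n^{1+\epsilon},2n^{1+\epsilon})$, and let $P_0=P_1$ be uniform on the $x_j$. Choose
$$0<\kappa\le\min\{1/4,\ M/6,\ (1-\eta)/2\},\qquad b=\kappa/m,\qquad\rho=c_0/\Phi(N),$$
where $c_0>0$ is a small constant. In particular $\rho\le b$.

Divide $B_j$ into $m$ equal slots, and each slot into thirds. Given $\xi\in(0,b)^m$, define independent $T$ and $C$ at $X=x_j$ by passing through the slots in order. In slot $r$, a variable that has not yet occurred behaves as follows:

* $C$ falls uniformly in the first third with probability $\xi_r$;
* $T$ falls uniformly in the middle third with probability $\rho/(1-\xi_r)$;
* $C$ falls uniformly in the last third with probability $(b-\xi_r)/(1-\xi_r-\rho)$.

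A variable that never occurs in $B_j$ equals 1.

A subject at risk at the start of slot $r$ leaves in its three thirds with probabilities $\xi_r$, $\rho$ and $b-\xi_r$. The probability of reaching slot $r$ is thus $(1-b-\rho)^{r-1}$, whatever $\xi$ is. Consequently **the law of $(T^*,\Delta)$ is affine in $\xi$**, whereas
$$P(T=1\mid X=x_j)=\prod_{r=1}^m\frac{1-\rho-\xi_r}{1-\xi_r}.\tag{9}$$

Take a monic polynomial $Q$ of degree $m$ with $m$ simple roots in $(0,b)$. For a small fixed $z>0$, the polynomials $Q_\pm=Q\pm z$ also have $m$ roots there. Under the prior $\Pi_\pm$, choose $\xi$ independently for each $x_j$, as a uniformly random ordering of the roots of $Q_\pm$. By (9), for every ordering and every $j$,
$$P(T<1\mid X=x_j)=\varpi_\pm:=\frac{Q(1)-Q(1-\rho)}{Q(1)\pm z}.$$
The construction gives $\rho\le\varpi_\pm\le2m\rho$. Since $0<Q_-(1)<1$, it follows that $\varpi_--\varpi_+\ge2z\rho$.

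*These laws belong to the model.* Assumption (i) holds because $(1-2b)^m\ge1-2\kappa\ge\eta$, and (ii) holds because $g=1$. On $B_j$, the conditional densities of $T$ and $C$ are at most $6m\rho N$ and $6\kappa N$. This gives (iii). Lemma 6 with $\varsigma=6m\rho$ gives (iv) for small $c_0$, since $\mathrm e<4\le R^2$.

*The mixtures are close.* Condition on all covariates, and suppose that each $x_j$ occurs fewer than $m$ times among the controls. The joint density of the responses at $x_j$ is then a polynomial in $\xi$ of degree less than $m$. Its average over orderings is a symmetric polynomial of degree less than $m$. That average depends only on the first $m-1$ elementary symmetric functions of the roots, which agree for $Q_+$ and $Q_-$. The two mixtures therefore have total variation distance at most
$$\binom nmN^{1-m}\le\frac12.$$

*The targets are separated.* Let $\upsilon$ be the embedding of the uniform law on $[0,1]$. By uniform continuity of $t\mapsto l(\cdot,t)$, under $\Pi_\pm$ and uniformly over orderings,
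$$\mu_{\langle0|1\rangle}=l(\cdot,1)+\varpi_\pm\{\upsilon-l(\cdot,1)\}+o(\rho),\qquad F_{\langle0|1\rangle}(t)=\varpi_\pm t+o(\rho).$$
We have $\upsilon\ne l(\cdot,1)$, because $\|\upsilon\|_{\mathcal H}<1$. For large $n$, the two sets of targets are therefore at distance $\gtrsim\rho$. Any estimator yields a test of $\Pi_+$ against $\Pi_-$ by choosing the nearer set. The two error probabilities of that test sum to at least $1/2$. Hence the maximal risk is $\gtrsim\rho\gtrsim1/\Phi(n^{1+\epsilon})$. ∎

**Corollary 1 (Consistency).** In the functional Gaussian design, $\mathcal R_n\to0$ if and only if $\int_0^\infty\sqrt\lambda=\infty$. When the integral is finite, uniform consistency remains impossible even if $P_0=P_1$ is known and the conditional embedding of $C$ also satisfies (iv).

*Proof.* Only the last assertion is new. In Step 4, the probability
$$P(C=1\mid X=x_j)=(1-b-\rho)^m/(1-\varpi_\pm)$$
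does not depend on $j$. So Lemma 6 applies to $C$ with $\varsigma=6\kappa$. Choose $\kappa$ so that $\kappa\Phi(\infty)$ is small. ∎

**Corollary 2 (Convergence rate).** In the functional Gaussian design with $l(s,t)=\exp(-|s-t|^a)$,
$$\mathcal R_n=n^{-(1-a)/2+o(1)}\ \ (0<a<1),\qquad\mathcal R_n\asymp\frac1{\log n}\ \ (a=1),\qquad\mathcal R_n\asymp1\ \ (1<a\le2).$$
The same three regimes hold for the Matérn kernel of order $a/2$, for any $a>0$.

*Proof.* The Gaussian kernel has $\Phi(\infty)<\infty$. In the other cases $\lambda(\omega)\asymp\omega^{-1-a}$ at infinity. Apply Theorem 1. ∎

The weights $\hat\nu_j$ used in part (b) do not depend on $l$, so one estimator attains that bound for all kernels with $\Phi(\infty)=\infty$ simultaneously. The same recursion benefits from direct regularity in time. For $\alpha\ge1$, consider the following replacement for (iv).

* **(iv′)** There is a path $(F_t)_{t<1}$ in $\mathcal G$, zero for $t<0$, with $F_t(X)=P(T\le t\mid X)$ and $\sum_i\|F_{s_{i+1}}-F_{s_i}\|_{\mathcal G}^\alpha\le R^\alpha$ for every finite increasing sequence $(s_i)$.

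**Theorem 2.** Assume (i)–(iii) and (iv′), and let $\bar\alpha=\max(\alpha,2)$. With $N\asymp n$, both $\hat\mu$ and $\hat F(t)$ have root mean square error
$$\lesssim(\log n)^4\,n^{-1/\bar\alpha}.$$
In the functional Gaussian design, the minimax risk is $n^{-1/\bar\alpha+o(1)}$, both for the embedding and for $F_{\langle0|1\rangle}(t)$ at fixed $t\in(0,1)$.

*Proof.* See Appendix.

For comparison we record the rate under independent censoring. It follows from standard balancing arguments, and we do not claim it as new.

**Proposition 1.** If the model (i)–(iv) is restricted to laws with $C$ independent of $(T,X)$, then $\mathcal R_n\lesssim n^{-1/2}$ for every time kernel. This order is sharp in the functional Gaussian design.

*Proof.* See Appendix.

## 6 Discussion

The restriction on censoring in the original theory cannot be removed at no cost. With a Gaussian time kernel, allowing censoring to depend on the covariates changes a root-$n$ problem into one with no uniformly consistent estimator. Identification depends on the order of deaths and censorings within short time intervals, and a smooth time kernel barely constrains that order. The integral $\Phi$ measures how much it does.

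A rougher kernel in (iv) is a stronger assumption on the data. Changing the kernel used to display an estimate does not make the estimate more accurate. Theorem 2 gives a sufficient condition, finite 2-variation, under which covariate-dependent censoring costs at most logarithmic factors. It also shows that the exponent 2 cannot be increased.

Three questions remain open. Our lower bounds use functional covariates, so particular kernels in fixed dimension may allow faster rates. In the polynomial regime we determine the exponent but not the subpolynomial factor. We also prove no limit distribution, which tests and confidence bands would require.

## Appendix: proofs of auxiliary results

### Proof of Lemma 1

The relation $[t]=j$ implies $t_{j-1}<t<t_{j+1}$. The relation $[t]\ge j$ implies $t>t_{j-1}$, and is implied by $t\ge t_j$. Hence
$$1\{[T]=j,\ C\ge t_{j+1}\}\le D_j\le1\{[T]=j,\ C>t_{j-1}\}.$$
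The same bounds hold for $Y_j$, with $[T]\ge j$ in place of $[T]=j$.

By conditional independence, both $S_{j-1}\mathbb E[D_j\mid X]$ and $p_j\mathbb E[Y_j\mid X]$ lie between
$$p_jS_{j-1}P(C\ge t_{j+1}\mid X)\quad\text{and}\quad p_jS_{j-1}P(C>t_{j-1}\mid X).$$
The inequality follows because $S_{j-1}\le P(T>t_{j-1}\mid X)$. On $\Omega_j$ we have $j-2<NT^*<j$, so $|K-j|\le1$. ∎

### Proof of Lemma 2

*Part 1.* Summation by parts gives $2\sum_{j\le\bar K}\langle u_j,\nabla u_j\rangle=\mathcal E(u)$. If $D_j=0$ for all $j\le N$, then $\mathcal B(u,u)=\mathcal E(u)/2$.

Otherwise $K\le N$ and $D_K=1$. Write $u_K=(x,y)$ and $s=u^{(1)}_{K-1}$. Then $2\mathcal B(u,u)=\mathcal E(u)+2sx+h_Ksy$. The sum $\mathcal E(u)$ contains the terms $x^2+y^2+(x-s)^2$, and
$$x^2+y^2+(x-s)^2+2sx+h_Ksy\ \ge\ 2x^2+\tfrac12(y^2+s^2)\ \ge\ \tfrac14\{x^2+y^2+(x-s)^2\}.$$
So $\mathcal B(u,u)\ge\mathcal E(u)/8$ in both cases. Note also that $s^2\le2\mathcal E(u)$.

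Now fix a level, and set $w_j=u_j-u_{I_-}$ for $j$ in a block $I$ of that level. Summation by parts within each block gives
$$2\sum_{j\le\bar K}\langle w_j,\nabla u_j\rangle\ge\sum_{I\text{ in the level}}|u_{\cdot\wedge\bar K}(I)|^2\ge|w_{\bar K}|^2.$$
When the death term is present, it satisfies $2s\langle w_K,v_K\rangle\ge-|w_K|^2-\frac54s^2$. It is absent when $K=N+1$. Therefore
$$\mathcal B(u,w)\ge\tfrac12Y_{N+1}\sum_{I\text{ in the level}}|u(I)|^2-\tfrac54\mathcal E(u).$$
Multiply by $\delta$, sum over levels, and add $\mathcal B(u,u)$. Since $\frac54\delta L\le\frac1{16}$, part 1 follows.

*Part 2.* Group pairs of indices by the smallest block containing both. This gives
$$\sum_j\langle w_j,\nabla u_j\rangle=\sum_j\langle\nabla w_j,\nabla u_j\rangle+\sum_{|I|>1}\langle w(I^{\rm left}),u(I^{\rm right})\rangle,$$
which is at most $2\|w\|\|u\|$ in absolute value. Apply this to $u_{\cdot\wedge\bar K}$, and bound the death term by (1). We get $|\mathcal B(u,w)|\le5L\|u\|\|w\|$.

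To bound $J$, fix a level and put $\tilde w_j=w_{I_-}$ for $j\in I$. This path jumps only at the first index of a block, by the increment of $w$ over the preceding block. Each equal or finer level therefore contributes at most $\|w\|^2$ to $\|\tilde w\|^2$.

For a coarser block $I'$, we have $\tilde w(I')=w(I')-w(I_1)+w(I_0)$. Here $I_1$ is the last block of the fixed level inside $I'$, and $I_0$ is the one just before $I'$, if there is one. Each coarser level thus contributes at most $9\|w\|^2$. Hence $\|w-\tilde w\|\le4\sqrt L\|w\|$, and
$$\|Jw\|\le(1+4\delta L^{3/2})\|w\|\le\tfrac65\|w\|.$$

*Part 3.* By (1), $|(Jw)_j|\le\frac65\sqrt L\|w\|\le6L^2\mathcal N(w)$. Also $|(Jw)_j-w_j|\le\delta L^{3/2}\|w\|\le\sqrt\delta\|w\|$. If $|j-K|\le1$, then $|w_j|\le|w_{\bar K}|+\max_i|\nabla w_i|$. The last three terms sum to at most $\sqrt3\,\mathcal N(w)$. ∎

### Proof of Lemma 3

Let $(c_j)$ be finitely supported with $\sum c_j^2=1$, and put $P(\omega)=\sum_jc_je^{i\omega jb}$. By duality, it suffices to show that
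$$\int|P(\omega)|^2\,|e^{i\omega y}-1|^2\lambda(\omega)\,d\omega\le17.$$
The integral of $|P|^2$ over a period is $2\pi/b$. On $[0,2\pi/b]$, the weight multiplying $|P|^2$ is at most $2b\omega\lambda(\omega)\le b$. On the $r$th subsequent period it is at most $4\lambda(2\pi r/b)$. By monotonicity, these latter bounds sum to at most $b/\pi$. Including negative frequencies, the integral is at most $4\pi+4<17$.

For the second claim, let $t_I$ be the first grid point of $I$, let $\hat I$ be the parent of $I$, and put $Z_I=\sum_{j\in I}z_j$. For $\|f\|_{\mathcal H}\le1$,
$$\sum_{j\in I}z_jf(t_j)=f(t_I)Z_I+\sum_{I'\subsetneq I}\{f(t_{I'})-f(t_{\hat I'})\}Z_{I'}.$$
By the first claim, the squared coefficients sum to at most $17$ per level. The square of this expression is thus at most $18L\sum_{I'\subseteq I}Z_{I'}^2$. Take the supremum over $f$ and sum over $I$. Each $I'$ is counted at most $L$ times. ∎

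### Proof of Lemma 4

Let $r(y)$ be the length of $\{\omega\in(0,N):\sqrt{\lambda(\omega)}>y\}$, so that $\int_0^\infty r(y)\,dy=\Phi(N)$. With $\operatorname{sinc}x=\sin x/x$, define the mixture of Fejér kernels
$$\varphi(t)=\int_0^\infty r(y)\operatorname{sinc}^2\!\big(r(y)t/2\big)\,dy.$$
Then $\varphi\ge0$, and $\varphi\ge\Phi(N)/2$ on $[-2/N,2/N]$. Almost everywhere,
$$0\le\tilde\varphi(\omega)=\int_{r(y)>0}\Big(1-\frac{|\omega|}{r(y)}\Big)_+dy\le\sqrt{\lambda(\omega)}\,1\{|\omega|\le N\}.$$
Thus $\varphi_t=\varphi(\cdot-t)$ belongs to $\mathcal H$. For $f\in\mathcal H$, Plancherel's identity gives
$$\int\langle f,\varphi_t\rangle_{\mathcal H}^2\,dt=2\pi\int|\tilde f|^2\tilde\varphi^2/\lambda^2\le2\pi\|f\|_{\mathcal H}^2.$$
Summing over the images under $\mathcal M^*$ of an orthonormal basis of $\mathcal G$, we get $\int\|\mathcal M\varphi_t\|_{\mathcal G}^2\,dt\le2\pi R^2$.

For $t\in[t_j,t_{j+1}]$ we have $0\le\tau_j\le2\varphi_t/\Phi(N)$. Conditional expectation preserves this order, so $\|p_j\|_\infty\le2\|\mathcal M\varphi_t\|_{\mathcal G}/\Phi(N)$. Square, integrate over $[t_j,t_{j+1}]$, and sum over $j$. ∎

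### Proof of Lemma 5

Fix a level, and let $b=|I|/N\in[1/N,1]$ for its blocks. Put $f_I=\sum_{j\in I}\tau_j$ and $f=\sum_Ic_If_I$, where $\sum c_I^2=1$. Then $\int f^2\le b$. The frequencies $|\omega|\le1/b$ therefore contribute $\lesssim b^{-a'}\le N^{a'}$ to $\|f\|_{\mathcal H}^2$.

The derivative $f'$ consists of boxes of width $1/N$, spaced $b$ apart, whose squared integrals sum to at most 4. Hence
$$2\pi|\omega\tilde f(\omega)|=|P(\omega)|\,|\operatorname{sinc}(\omega/2N)|,$$
where $P$ has period $2\pi/b$ and mean square at most 4. For $W\ge1/b$, the frequencies $W<|\omega|\le2W$ contribute $\lesssim W^{a'}\min(1,N^2/W^2)$. Summing over dyadic $W$ gives $\|f\|_{\mathcal H}^2\lesssim N^{a'}$.

The map $c\mapsto f$ thus has squared operator norm $\lesssim N^{a'}$. Its composition with $\mathcal M$ has squared Hilbert–Schmidt norm $\sum_I\|\mathcal Mf_I\|_{\mathcal G}^2\lesssim R^2N^{a'}$. Sum over the $L$ levels. ∎

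### Proof of Lemma 6

Let $I_r(j)$ be the dyadic interval of length $2^{-r}$ containing $B_j$. Choose orthonormal vectors $\mathbf e_I\in\ell^2$ indexed by these intervals. For $1\le r<L$, put
$$a_r^2=2^{-r}\int_0^{2^r}\omega^2\lambda(\omega)\,d\omega,\qquad A=\sum_ra_r,\qquad x_j=\sum_r\sqrt{a_r/A}\;\mathbf e_{I_r(j)}.$$
Splitting the integral into dyadic pieces gives
$$a_r\le2^{-r/2}+3\sum_{0\le s<r}2^{(s-r)/2}\,2^s\sqrt{\lambda(2^s)}.$$
Since $2^s\sqrt{\lambda(2^s)}\le2\{\Phi(2^s)-\Phi(2^{s-1})\}$, we have $A\lesssim\Phi(N)$.

The $x_j$ are unit vectors. On the unit sphere, $k(x,x')=\mathrm e^{-1}\exp\langle x,x'\rangle$, so $k-\mathrm e^{-1}(1+\langle x,x'\rangle)$ is positive semidefinite there. Therefore each affine function $c+\langle v,x\rangle$ on the sphere extends, linearly in $(c,v)$, to an element of $\mathcal G$ with
$$\text{squared norm}\ \le\ \mathrm e\,(c^2+\|v\|^2).\tag{10}$$

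Let $\upsilon_I$ be the embedding of the uniform measure of mass $\varpi$ on $I$. At the finest level, let $\upsilon_{B_j}$ instead be the embedding of $\sigma_j$ restricted to $B_j$. Writing $\hat I$ for the parent of $I$, the embedding of $\sigma_j$ telescopes as
$$(1-\varpi)l(\cdot,1)+\upsilon_{[0,1)}+\sum_r\sqrt{A/a_r}\sum_{|I|=2^{-r}}\langle\mathbf e_I,x_j\rangle(\upsilon_I-\upsilon_{\hat I}).$$
The constant term has norm at most 1.

For $|I|=2^{-r}$, the difference $\upsilon_I-\upsilon_{\hat I}$ embeds a signed density on $\hat I$ with integral zero and size $O(\varsigma2^r)$. Its Fourier transform is $O(\varsigma|\omega|2^{-r})$ and has squared $L^2$ norm $O(\varsigma^22^r)$. By monotonicity of $\lambda$,
$$\|\upsilon_I-\upsilon_{\hat I}\|_{\mathcal H}^2\lesssim\varsigma^2\Big(4^{-r}\int_0^{2^r}\omega^2\lambda+2^r\lambda(2^r)\Big)\lesssim\varsigma^22^{-r}a_r^2.$$
The squared norms of the linear coefficients therefore sum to $\lesssim\varsigma^2\sum_rAa_r=\varsigma^2A^2$. Apply (10) to each coordinate in an orthonormal basis of $\mathcal H$. ∎

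### Proof of Theorem 2

We have $p_1+\dots+p_j=\int_0^1F_{(j-y)/N}\,dy\in\mathcal G$, so we may take $q_j=p_j$. By the inequalities of Jensen and Hölder, each level contributes at most $R^2N^{1-2/\bar\alpha}$ to $V^2$. The finest level also gives $\beta^2\le R^2N^{-2/\bar\alpha}$. The upper bound follows from (8).

For a lower bound of order $n^{-1/2}$, use one covariate value and no censoring. Let $T$ be uniform on $[0,1)$ with a small unknown probability, and equal to 1 otherwise. The problem then reduces to estimating a Bernoulli parameter.

For $\alpha>2$, repeat Step 4 with $x_j=(L-1)^{-1/2}\sum_r\mathbf e_{I_r(j)}$. For $t\in B_j$, let $\mathbf s_r(t)$ be the basis vector of the left sibling of $I_r(j)$, or zero if $I_r(j)$ is a left child. On the design points, $P(T\le t\mid X=x)=\langle v(t),x\rangle$, where
$$v(t)=\sqrt{L-1}\,\Big\{\varpi_\pm\sum_r\mathbf s_r(t)+P(T\le t\mid X=x_j)\,\mathbf e_{B_j}\Big\},\qquad t\in B_j.$$

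The path $\varpi_\pm\mathbf s_r$ has supremum norm $O(\rho)$ and total variation $O(\rho2^r)$. Its $\alpha$-variation norm is therefore $O(\rho2^{r/\alpha})$. The last path in the braces satisfies the same bound with $2^r=N$. By (10), condition (iv′) holds for $\rho=c_0L^{-1/2}N^{-1/\alpha}$. Step 4 now bounds the risk below by a multiple of this $\rho$, with $N\asymp n^{1+\epsilon}$ and $\epsilon$ arbitrary. ∎

### Proof of Proposition 1

Choose weights $b_1,\dots,b_n$ minimizing
$$\Big\|\sum_ib_ik(\cdot,X_i)-\frac1n\sum_ik(\cdot,X_i^1)\Big\|_{\mathcal G}^2+\sum_ib_i^2.$$
Comparison with $b_i=g(X_i)/n$ shows that the expected minimum is $O(1/n)$.

Let $G(t)=P(C\ge t)$, which is at least $\eta$ on $[0,1]$. The variable $\Delta\,l(\cdot,T^*)/G(T^*)$ is bounded and has conditional mean $\mu_{T|X}$. By (iv), $\sum_ib_i\Delta_il(\cdot,T_i^*)/G(T_i^*)$ therefore has mean square error $O(1/n)$.

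Replace $G$ by its left-continuous Kaplan–Meier estimator $\hat G$, truncated below at $\eta$. This changes the estimate by at most $\eta^{-2}\sum_i|b_i|\sup_{[0,1]}|\hat G-G|$, and $\mathbb E(\sum_i|b_i|)^2=O(1)$. The inequality of Bitouzé et al. (1999) gives, for an absolute constant $c$,
$$P\Big(\eta\sqrt n\sup_{[0,1]}|\hat G-G|>y\Big)\le2.5\,e^{-2y^2+cy}.$$
The expected change is thus $O(n^{-1/2})$. The Bernoulli submodel in the preceding proof gives the matching lower bound. ∎

## Bibliography

* Anancharoenkij, T. and Ponnoprat, D. (2026). Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736.
* Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
* Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35.
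* Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica* 81.
* Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
* García-Meixide, C. and Matabuena, M. (2023). Causal survival embeddings: non-parametric counterfactual inference under censoring. arXiv:2306.11704.
* Gill, R. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18.
* Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
* Kaplan, S. (1966). Abstract boundary value problems for linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 20.
* Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
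* Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
* Muandet, K., Kanagawa, M., Saengkyongam, S. and Marukatat, S. (2021). Counterfactual mean embeddings. *J. Mach. Learn. Res.* 22.
* Pham, K., Hirshberg, D., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.
* Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
* Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
* Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* 45.
* Tolstikhin, I., Sriperumbudur, B. and Muandet, K. (2017). Minimax estimation of kernel mean embeddings. *J. Mach. Learn. Res.* 18.
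* Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119.
* Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
* Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
* Zenati, H., Bozkurt, B. and Gretton, A. (2025). Doubly-robust estimation of counterfactual policy mean embeddings. arXiv:2506.02793.
* Zeng, D. (2004). Estimating marginal survival function by adjusting for dependent censoring using many covariates. *Ann. Statist.* 32.
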